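# A short proof of the characterization of guillotine patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben Messaoud, Chu and Espinouse characterized the guillotine patterns of axis-parallel rectangular items by a condition on the sets obtained by intersecting a range of horizontal ranks with a range of vertical ranks. We give a short, self-contained proof of their theorem in its full form. The sheet is cut for as long as possible, and the four sides of any piece that still holds several items give the four indices at which the condition fails. No induction on the number of items is needed, and the condition never has to be transferred to a subpattern. The same argument identifies the groups of items that cannot be separated and applies to axis-parallel boxes in any dimension.

*Keywords:* Cutting stock; Guillotine pattern; Interval graphs

## 1. Introduction

Many machines that cut glass, wood or metal can only divide a rectangular piece from one side to the opposite side. Such guillotine cuts have been part of cutting stock research since Gilmore and Gomory [6]. A basic question is whether the items of a given layout can all be separated by cuts of this kind.

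Ben Messaoud, Chu and Espinouse [2] answered it with a necessary and sufficient condition, from which they derived a checking algorithm and a mixed integer program. Descriptions of packings by graphs were given by Fekete and Schepers [4] and, under guillotine constraints, by Amossen and Pisinger [1] and Clautiaux et al. [3]. Habib et al. [7] studied the maximal vertex sets that are connected in each of two interval graphs. These include the inseparable groups of items met below. Gajjala et al. [5] recently determined the order of magnitude of the number of rectangles that can always be separated in a packing.

This paper simplifies the proof of the main theorem of [2]. We know of no other published proof of that statement. The original argument establishes sufficiency by strong induction on the number of items. It makes one cut and applies the induction hypothesis to the two subpatterns. Each subpattern has its own ranks, and hence its own family of sets to be tested, so one must also verify that it inherits the condition. This is true when ties are broken consistently, but it is asserted in [2] without proof.

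Our proof removes both the induction and this verification. They are replaced by one observation: *a piece holds exactly the items whose bottom-left corners lie in it, its top and right sides excluded.* The items of every piece therefore form one of the sets in the condition, in the original numbering.

The other ingredients are not new. The necessity argument is essentially that of [2]. Cutting until no cut remains is the principle of the checking algorithm of [2], and a recursive test also appears in [8, Appendix C.4]. No result from these papers is used in our proofs.

Section 2 fixes the terminology, and Section 3 proves the characterization. Section 4 draws consequences for pattern checking and for higher dimensions. Section 5 concludes.

## 2. Definitions and notations

A *cutting pattern* consists of $n\geqslant 1$ items placed in a rectangular sheet whose sides are parallel to the axes. Item $k$ is the rectangle $[\alpha_k,\alpha_k+w_k]\times[\beta_k,\beta_k+h_k]$, where $w_k>0$ and $h_k>0$. As in [2], items are not assumed to be disjoint. A line *crosses* an item if it meets its interior.

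**Definition 1.** Initially the sheet is the only *piece*. A *guillotine cut* divides a piece in two along a horizontal or vertical line that crosses none of the items in that piece. The pattern is a *guillotine pattern* if some sequence of such cuts leaves at most one item in each piece.

Thus the pieces always tile the sheet, and each item lies in exactly one of them. The waste around an isolated item can be trimmed by further cuts and plays no role.

**Definition 2.** A line *splits* a set $S$ of items if it crosses no item of $S$ and has items of $S$ on both sides. A *block* is a set of at least two items that no horizontal or vertical line splits.

The open projections of a set $S$ on the two axes are

$$X(S)=\bigcup_{k\in S}(\alpha_k,\alpha_k+w_k),\qquad Y(S)=\bigcup_{k\in S}(\beta_k,\beta_k+h_k).$$

For nonempty $S$, the line $x=t$ splits $S$ exactly when

$$t\notin X(S)\quad\text{and}\quad \min_{k\in S}\alpha_k<t<\max_{k\in S}(\alpha_k+w_k).$$

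Such a $t$ exists if and only if $X(S)$ is not a single interval. The same holds for horizontal lines and $Y(S)$. Hence a block is a set of at least two items for which $X(S)$ and $Y(S)$ are both single intervals.

## 3. Characterization of guillotine patterns

Number the items so that $\alpha_1\leqslant\cdots\leqslant\alpha_n$, and choose a permutation $\sigma$ with $\beta_{\sigma(1)}\leqslant\cdots\leqslant\beta_{\sigma(n)}$. Ties may be broken in any way. Following [2], put

$$E(i_1,i_2,j_1,j_2)=\{i_1,\ldots,i_2\}\cap\{\sigma(j_1),\ldots,\sigma(j_2)\}.$$

**Theorem 1** (Ben Messaoud, Chu and Espinouse [2]). *A cutting pattern is a guillotine pattern if and only if, whenever $1\leqslant i_1<i_2\leqslant n$ and $1\leqslant j_1<j_2\leqslant n$, the set $E=E(i_1,i_2,j_1,j_2)$ has at least one of the following properties:*

1. *$E$ has at most one item;*
2. *$X(E)$ is not a single interval, that is, it has at least two connected components;*
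3. *$Y(E)$ is not a single interval, that is, it has at least two connected components.*

**Proof.** By Section 2, the three properties all fail exactly when $E$ is a block.

*Necessity.* A cut of a piece that contains a block crosses no item of the block, so it cannot have items of the block on both sides. A block therefore stays in one piece through every sequence of cuts. Hence a guillotine pattern has no block at all.

*Sufficiency.* Suppose that the pattern is not a guillotine pattern. As long as some horizontal or vertical line splits the items of some piece, cut that piece along that line. Each cut increases the number of nonempty pieces, so the process stops. Some final piece $[a,b]\times[c,d]$ holds at least two items, and its items form a block $S$.

Remove the top and right sides of every piece. The resulting half-open rectangles are pairwise disjoint. Since $w_k,h_k>0$, each item has its bottom-left corner in the half-open rectangle of its own piece. Consequently

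$$S=\{k: a\leqslant\alpha_k<b\}\cap\{k: c\leqslant\beta_k<d\}.\tag{1}$$

As the coordinates are sorted, the first set in (1) has the form $\{i_1,\ldots,i_2\}$ and the second has the form $\{\sigma(j_1),\ldots,\sigma(j_2)\}$. Both contain $S$, so $i_1<i_2$ and $j_1<j_2$. Thus $E(i_1,i_2,j_1,j_2)=S$ is a block. □

**Example 1.** The pattern below has five items on the sheet $[0,4]\times[0,3]$. Each symbol is a unit square, and the dot is waste.

```
2 3 3 5
2 . 4 5
1 1 4 5
```

Here $\alpha=(0,0,1,2,3)$ and $\beta=(0,1,2,0,0)$, and we may take $(\sigma(1),\ldots,\sigma(5))=(1,4,5,2,3)$. After the cut $x=3$, no line splits the items of the piece $[0,3]\times[0,3]$. The inequalities $0\leqslant\alpha_k<3$ select the horizontal ranks 1 to 4, and $0\leqslant\beta_k<3$ select the vertical ranks 1 to 5. The condition therefore fails at $E(1,4,1,5)=\{1,2,3,4\}$, whose two projections both equal $(0,3)$.

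**Remark.** In [2], the set $E(i_1,i_2,j_1,j_2)$ is also described as the set of items whose bottom-left corners lie in $[\alpha_{i_1},\alpha_{i_2}]\times[\beta_{\sigma(j_1)},\beta_{\sigma(j_2)}]$. This set can be larger when coordinates are tied. Our proof covers both readings, because necessity holds for every set of items and neither range in (1) separates equal coordinates.

The corollary on overlaps in [2], which allows non-overlap constraints to be left out of the integer program, also follows at once.

**Corollary 1.** *If a pattern satisfies the condition of Theorem 1, its items have pairwise disjoint interiors.*

**Proof.** Two items whose interiors meet form a block, and a guillotine pattern has none. □

## 4. Consequences of the proof

### 4.1. Guillotine pattern checking

Call a sequence of cuts *exhaustive* if no horizontal or vertical line splits the items of any of its final pieces. The process in the proof of Theorem 1 produces such a sequence for every pattern.

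**Theorem 2.** *After any exhaustive sequence of cuts, the item sets of the pieces that hold at least two items are exactly the blocks that are maximal under inclusion. Each of them is a set $E(i_1,i_2,j_1,j_2)$ with $i_1<i_2$ and $j_1<j_2$.*

**Proof.** These item sets are pairwise disjoint blocks. By the necessity argument, every block is contained in one of them. They are therefore the maximal blocks. The last assertion follows from (1), which holds for any piece. □

In particular, the way the items are finally grouped does not depend on the choice of cuts. A checking algorithm such as BMCE in [2] never needs to backtrack, and the non-guillotine zones that it can report correspond to the maximal blocks. In the language of [7], these are the maximal common connected sets, of size at least two, of the interval graphs of the two open projections.

### 4.2. Extension to higher dimensions

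Let the sheet and the items be axis-parallel boxes in $\mathbb{R}^m$ with positive side lengths, and let cuts follow hyperplanes orthogonal to an axis. For each axis $r$, let $\sigma_r$ list the items in nondecreasing order of their lower coordinate on that axis.

**Theorem 3.** *Such a pattern is a guillotine pattern if and only if every set*

$$\bigcap_{r=1}^{m}\{\sigma_r(p_r),\ldots,\sigma_r(q_r)\},\qquad 1\leqslant p_r<q_r\leqslant n,$$

*has at most one item or has a disconnected open projection on some axis.*

**Proof.** Replace lines by hyperplanes in Definition 2 and in the proof of Theorem 1. The half-open pieces $\prod_r[a_r,b_r)$ are pairwise disjoint, and each contains the lowest corners of its own items. Hence (1) becomes an intersection of $m$ ranges of ranks, and the rest of the proof is unchanged. □

## 5. Conclusion

The characterization of [2] follows from two facts: a block is never divided by a cut, and the items of a piece are determined by their bottom-left corners. The first gives necessity. The second, applied once to a piece whose items cannot be split, gives sufficiency together with the indices of a violated condition. Neither fact depends on the order of the cuts, the treatment of ties or the dimension.

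## References

[1] R.R. Amossen, D. Pisinger, Multi-dimensional bin packing problems with guillotine constraints, Computers & Operations Research 37 (2010) 1999–2006.

[2] S. Ben Messaoud, C. Chu, M.-L. Espinouse, Characterization and modelling of guillotine constraints, European Journal of Operational Research 191 (2008) 112–126.

[3] F. Clautiaux, A. Jouglet, A. Moukrim, A new graph-theoretical model for the guillotine-cutting problem, INFORMS Journal on Computing 25 (2013) 72–86.

[4] S.P. Fekete, J. Schepers, A combinatorial characterization of higher-dimensional orthogonal packing, Mathematics of Operations Research 29 (2004) 353–368.

[5] R. Gajjala, R. Raman, S. Ray, Guillotine cuts for rectangle packings and independent sets, arXiv:2612.06102, 2026.

[6] P.C. Gilmore, R.E. Gomory, Multistage cutting stock problems of two and more dimensions, Operations Research 13 (1965) 94–120.

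[7] M. Habib, C. Paul, M. Raffinot, Maximal common connected sets of interval graphs, in: Combinatorial Pattern Matching (CPM 2004), Lecture Notes in Computer Science 3109, Springer, 2004, pp. 359–372.

[8] A. Khan, A. Lonkar, A. Maiti, A. Sharma, A. Wiese, Tight approximation algorithms for two dimensional guillotine strip packing, arXiv:2202.05989, 2022.
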